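# Passive Learning with Target Risk Converges Superlinearly

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mahdavi and Jin showed that a feasible target risk $\epsilon$ can be reached, up to a constant factor, from a number of examples that is essentially logarithmic in $1/\epsilon$. The loss must be smooth and non-negative and the risk strongly convex. Their algorithm runs in stages of equal size. We ask whether the stages need different examples, and show that they do not. In fixed dimension the sample complexity then falls to $(1+o(1))\log_q\ln(1/\epsilon)$, where $q=\kappa/(\kappa-1)$ and $\kappa$ is the condition number. Thus each example multiplies the number of correct digits by $q$. If the individual losses need not be convex, no learner has a higher order of convergence. In any dimension, finite or infinite, the sharp threshold is $\log_q$ of the number of significant digits of the optimal hypothesis. For convex losses it is $\log_q$ of the number of significant coordinates. This determines the sample complexity, with its leading constant, for sparse vectors, $\ell_p$ balls and Sobolev ellipsoids.

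## 1 Introduction

A passive learner receives independent examples from an unknown distribution and must return a hypothesis of small expected loss. How many examples it needs depends on what is assumed about the loss. Excess risk $\epsilon$ costs order $1/\epsilon^2$ examples for convex Lipschitz losses. Strong convexity reduces this to $1/\epsilon$ [15], and so does smoothness when the optimal risk is small [14].

Mahdavi and Jin [9] combined the two properties and changed the goal. Their learner is told a *target risk* $\epsilon$, at least as large as the optimal risk, and must attain risk $O(\epsilon)$. Their algorithm has $O(\log(1/\epsilon))$ stages. Each stage consumes a chunk of new examples and shrinks the search radius by a constant factor. Later work [20, 17] improved the total to $O(\kappa\log(1/\epsilon))$ examples.

An unusual feature of this algorithm is that every chunk has the same size: the hundredth digit is no harder to learn than the first. This suggests a question. *Can one chunk serve all the stages, and if so, how many digits can $n$ examples teach?*

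We answer it under the assumptions that the analysis of [9] rests on: a smooth non-negative loss and a strongly convex risk. That analysis invokes convexity of the individual losses only for the self-bounding inequality, which holds without it, and [20] drops the assumption. Let $\alpha$ be the modulus of strong convexity and $w_*$ the optimal hypothesis. We show that the sample complexity is, to first order,
$$
\log_q\ \sum_i\ln\Big(1+\frac{\alpha w_{*,i}^2}{\epsilon}\Big),\qquad q=\frac{\kappa}{\kappa-1}.
$$
The sum counts the digits of $w_*$ that matter at the target risk. One algorithm attains this bound for all $w_*$. No learner improves on it, even if it is given upper bounds on the coordinates of $w_*$ and the sum is evaluated at those bounds.

In fixed dimension, the smallest target reachable from $n$ examples is therefore $\exp(-q^{(1+o(1))n})$. For convex losses the formula holds with $\ln(1+x)$ replaced by $\min\{1,x\}$. Both versions hold in Hilbert space, so they give sharp answers in the non-parametric setting raised in [9].

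The idea behind the algorithm is that a good iterate reveals almost nothing about the sample, since it is close to the fixed vector $w_*$. A small random perturbation hides the rest, and the old examples then work as well as new ones. This does not conflict with oracle lower bounds [12], which count gradient evaluations. We count examples, and evaluate each one at many points.

### 1.1 More Related Work

**Fast rates under small risk.** Linear convergence of stochastic gradient descent (SGD) down to the noise level is proved in [10, 11, 20, 17], and its tails are studied in [4]. Woodworth and Srebro [17] note a gap between the upper bound $e^{-\Omega(n/\kappa)}$ and their lower bound for general learners, whose noiseless part vanishes once $n>\kappa/2$. Our results close this gap, and show that the linear rate is optimal only for very large classes. Bounds for empirical risk minimization [19] and for uniform localized convergence [18] need a sample size at least linear in the dimension $d$. For noiseless least squares, $O(\kappa\log d)$ examples suffice by the matrix Chernoff bound [16].

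**Reusing randomness.** Perturbing intermediate results in order to reuse random bits goes back to Saks and Zhou [13]; see also [5] and adaptive data analysis [3]. Closest to our algorithm is the work of Jin, Karmarkar, Sidford and Wang [8], who add uniform noise to reuse samples across the outer iterations of variance-reduced methods. Arguments of this kind would give a bound of order $\kappa\ln(d\ln(1/\epsilon))$ here, although we have not seen it stated. They lose the leading constant, because total variation is of first order in the error, and they do not cover $d=\infty$. We know of no earlier matching lower bound.

**Outline.** Section 2 fixes the setting and Section 3 explains the approach. Section 4 gives the algorithm and the results, which are proved in Section 5. Section 6 concludes, and the appendices contain the deferred proofs.

## 2 Preliminaries

We work in $\mathbb R^d$ with $1\le d\le\infty$, where $\mathbb R^\infty$ means $\ell_2$. The hypothesis class $\mathcal H$ is closed and convex, and $\Pi$ is the projection onto it. A jointly measurable loss $\ell$ and a distribution $\mathcal D$ define the risk $\mathcal L(w)=\mathbb E_{z\sim\mathcal D}\,\ell(w,z)$. Fix $0<\alpha<\beta$ and put
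$$\kappa=\beta/\alpha,\qquad q=\kappa/(\kappa-1).$$
We often use that $1/\ln q\le\kappa$.

**Definition 1 (Admissible problem).** The pair $(\ell,\mathcal D)$ is *admissible* if every $\ell(\cdot,z)$ is non-negative with $\beta$-Lipschitz gradient on $\mathbb R^d$, and $\mathcal L$ is finite and $\alpha$-strongly convex on $\mathcal H$. The problem is *convex* if, in addition, every $\ell(\cdot,z)$ is convex.

Let $w_*$ minimize $\mathcal L$ over $\mathcal H$, and let $\epsilon_{\rm opt}=\mathcal L(w_*)$. The learner knows $\ell,\alpha,\beta$, a positive bound $R\ge\|w_*\|$, and a positive target $\epsilon\ge\epsilon_{\rm opt}$, which is called $\epsilon_{\rm prior}$ in [9].

**Definition 2 (Significant digits and coordinates).** For $r>0$ let
$$
N(w,r)=\sum_i\ln\Big(1+\frac{w_i^2}{r^2}\Big),\qquad K(w,r)=\sum_i\min\Big\{1,\frac{w_i^2}{r^2}\Big\}.
$$
We write $N_\epsilon(w)$ and $K_\epsilon(w)$ when $r=\sqrt{\epsilon/\alpha}$.

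The quantity $r^2K(w,r)$ is the ideal risk of Donoho and Johnstone [2].

**Definition 3 (Sample complexity).** Fix $\delta\in(0,1)$ and a bounded set $\Theta\subseteq\mathcal H$. Let $n^*(\Theta,\epsilon)$ be the least number of examples from which some learner achieves $\mathcal L(\widehat w)\le2\epsilon$ with probability at least $1-\delta$, on every admissible problem with $w_*\in\Theta$ and $\epsilon_{\rm opt}\le\epsilon$. Let $n^*_{\rm cvx}(\Theta,\epsilon)$ be the same quantity for convex problems.

We call $\Theta$ *solid* if $a\in\Theta$ and $|w_i|\le|a_i|$ for all $i$ together imply $w\in\Theta$.

## 3 The Price of Fresh Examples

Given examples $z_1,\dots,z_n$, let $\Phi(u)$ be the result of one pass of SGD. The pass starts at $\Pi(u)$ and applies $w\leftarrow\Pi(w-\beta^{-1}\nabla\ell(w,z_t))$ for $t=1,\dots,n$. The following estimate is standard; compare [11, 20].

**Lemma 1.** For $w\in\mathcal H$, $0<\eta\le1/\beta$ and $w^+=\Pi(w-\eta\nabla\ell(w,z))$,
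$$
\mathbb E\|w^+-w_*\|^2\le(1-\eta\alpha)\|w-w_*\|^2-2\eta(1-\eta\beta)(\mathcal L(w)-\epsilon_{\rm opt})+2\eta^2\beta\epsilon_{\rm opt}.\tag{1}
$$
Consequently, for every fixed $u$,
$$
\mathbb E\|\Phi(u)-w_*\|^2\le q^{-n}\|u-w_*\|^2+2\epsilon_{\rm opt}/\alpha.\tag{2}
$$

*Proof.* The loss is non-negative at $w-\nabla\ell(w,z)/\beta$, so smoothness gives the self-bounding inequality $\|\nabla\ell\|^2\le2\beta\ell$ [14]. It also justifies $\nabla\mathcal L=\mathbb E\nabla\ell$. Hence the left side of (1) is at most
$$\|w-w_*\|^2-2\eta\langle\nabla\mathcal L(w),w-w_*\rangle+2\eta^2\beta\mathcal L(w).$$
The inner product is at least $\mathcal L(w)-\epsilon_{\rm opt}+\frac\alpha2\|w-w_*\|^2$, which proves (1). Iterating with $\eta=1/\beta$ gives (2). ∎

So a pass adds order $n\ln q$ correct digits. We cannot apply (2) to a second pass, because its starting point $\Phi(u)$ depends on the sample. Drawing new examples restores independence, and this is the source of the factor $\log(1/\epsilon)$.

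Suppose instead that we perturb the iterate at scale $\Delta$. If its error $e$ is much smaller than $\Delta$, the result is hard to distinguish from a perturbation of $w_*$ itself, and that is independent of the sample. To obtain a sharp bound we need two things. The cost of the replacement must be of order $e^2/\Delta^2$, which is what (2) controls. The perturbation must also barely move the small coordinates, of which there may be infinitely many.

## 4 Algorithm and Main Results

### 4.1 Description of Algorithm

Let $\mathrm{clip}(\gamma,x)=\mathrm{sign}(x)\min\{\gamma,|x|\}$. In [9] this operation is applied to the gradient. We apply it to the hypothesis, at random levels. Let $V_1,V_2,\dots$ be independent with density $2\sin^2(\pi v)$ on $[0,1]$, and define
$$
[S_\Delta(u)]_i=u_i-\mathrm{clip}(\Delta V_i,u_i).
$$
Each coordinate moves toward zero by a random amount and stops if it gets there. The density is the one of least Fisher information on an interval; see [1].

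> **Algorithm 1: Learning from a Single Chunk**
>
> **Input:** examples $z_1,\dots,z_n$, which define $\Phi$; parameters $R,\Delta,\theta,A,T$.
>
> 1. Set $m=\max\{0,\lceil\log_2(R/\Delta)\rceil\}$, $\Delta_k=2^{m-k}\Delta$ and $u_0=\Phi(0)$.
> 2. For $k=1,\dots,m$, draw new clipping levels and set $u_k=\Phi(S_{\Delta_k}(u_{k-1}))$.
> 3. From $w_1=u_m$, take $T$ projected SGD steps of size $\theta/\beta$ on new examples.
> 4. Find $j\le T$ such that $I=\{t\le T:\|w_t-w_j\|\le2\sqrt A\}$ has more than $T/2$ elements. Output $\widehat w=|I|^{-1}\sum_{t\in I}w_t$, or $w_1$ if there is no such $j$.

Steps 1 and 2 locate $w_*$, using the same $n$ examples throughout and $n(m+1)$ gradient steps. Steps 3 and 4 turn small distance into small risk, at a cost that does not depend on $\epsilon$ or $d$. Step 4 adapts the majority-ball selection of [12, 6].

For convex problems one scale is enough. **Algorithm 2** replaces steps 1 and 2 by
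$$
u_0=0,\qquad u_k=\Psi(u_{k-1})\quad(k\le m=\lceil20R/\Delta\rceil),\qquad\Psi(u)=\mathbb E_V\,\Phi(S_\Delta(u)).
$$
It uses an exact expectation and many more iterations, and we claim only statistical efficiency for it.

### 4.2 Main Results on Sample Complexity

**Theorem 4 (Upper Bound).** Let $c\in(0,1]$, $\delta\in(0,1)$ and $C_0=2\cdot10^4$. Set
$$
\Delta^2=\frac{4C_0\epsilon}{\alpha\delta},\qquad\theta=\frac c{208},\qquad A=\frac{c\epsilon}{13\alpha},\qquad T=\Big\lceil\frac{8\kappa}\theta\ln\frac{2(\Delta^2+A)}{A\delta}\Big\rceil.
$$
On an admissible problem, if $q^n\ge4C_0N_\epsilon(w_*)/\delta$, then with probability at least $1-\delta$ Algorithm 1 achieves
$$\mathcal L(\widehat w)\le\epsilon_{\rm opt}+c\epsilon.$$
It therefore needs only
$$
\log_q\big(1+N_\epsilon(w_*)\big)+O\Big(\frac\kappa c\ln\frac2{c\delta}\Big)
$$
examples in total. On a convex problem, Algorithm 2 has the same guarantee with $K_\epsilon$ in place of $N_\epsilon$.

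Neither algorithm needs to know which coordinates are significant. The lower bound holds even in the absence of noise.

**Theorem 5 (Lower Bound).** Let $n\ge1$ and $\epsilon>0$, and suppose that $\mathcal H$ contains the box $\{w:|w_i|\le|a_i|\text{ for all }i\}$. For every randomized learner that uses $n$ examples, there is an admissible problem with $\epsilon_{\rm opt}=0$ and $w_*$ in the box such that
$$
\Pr[\mathcal L(\widehat w)\le\epsilon]\le\exp\Big(-\frac{(N_\epsilon(a)-36)\,q^{-n}}{72\ln(60+240n/(\kappa-1))}\Big).
$$
There is also such a problem with convex quadratic losses for which
$$
\Pr[\mathcal L(\widehat w)\le\epsilon]\le\exp\big(-(K_\epsilon(a)-36)\,q^{-n}/288\big).
$$

From here on, the constants in $O(\kappa)$ depend only on $\delta$.

**Corollary 6 (Sample Complexity).** Let $\Theta\subseteq\mathcal H$ be bounded and solid. Put $N=\max\{16,\sup_\Theta N_\epsilon\}$ and $K=\max\{16,\sup_\Theta K_\epsilon\}$. Then
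$$
\log_qN-\log_q\ln\ln N-O(\kappa)\ \le\ n^*(\Theta,\epsilon)\ \le\ \log_qN+O(\kappa),
$$
$$
|n^*_{\rm cvx}(\Theta,\epsilon)-\log_qK|=O(\kappa).
$$

The leading terms do not depend on $\delta$, so the thresholds are sharp. Here are some examples, with $\Lambda=\alpha R^2/\epsilon$ large. The entries are verified in Appendix E.

| $\Theta$ | $\sup N_\epsilon$ | $\sup K_\epsilon$ |
|---|---|---|
| Radius-$R$ ball of $\mathbb R^d$, or the $d$-sparse vectors in that of $\ell_2$ | $d\ln(1+\Lambda/d)$ | $\min\{d,\Lambda\}$ |
| Radius-$R$ ball of $\ell_p$, $0<p\le2$ | $\asymp\Lambda^{p/2}$ | $\asymp\Lambda^{p/2}$ |
| Sobolev ellipsoid $\sum_ii^{2\nu}w_i^2\le R^2$, $\nu>0$ | $\asymp\Lambda^{1/(2\nu+1)}$ | $\asymp\Lambda^{1/(2\nu+1)}$ |
| Analytic class $\lvert w_i\rvert\le Re^{-i}$ | $\asymp\ln^2\Lambda$ | $\asymp\ln\Lambda$ |

The first row gives the order of convergence $q$ in fixed dimension. The one-pass sample size $\log_q\Lambda$ is optimal for the ball of $\ell_2$. On a Sobolev ellipsoid it is too large by a factor of $2\nu+1$, whether or not the losses are convex. On the analytic class the sample complexity is doubly logarithmic despite the infinite dimension, and convexity of the losses halves it.

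For classes that are not solid we obtain the answer up to a constant factor.

**Corollary 7 (Arbitrary Convex Classes).** Let $\mathcal H$ be bounded. Let $\omega_j$ be the infimum of $\sup_{w\in\mathcal H}\mathrm{dist}(w,F)$ over affine subspaces $F$ of dimension at most $j$. Let $k$ be the least $j\ge0$ with $\omega_j\le(j+1)^2\sqrt{\epsilon/\alpha}$, and put $M=(1+k)\ln(e+\alpha\,\mathrm{diam}(\mathcal H)^2/\epsilon)$. Up to additive $O(\kappa)$ terms,
$$
\tfrac13\log_qM\le n^*(\mathcal H,\epsilon)\le4\log_qM,\qquad\log_q(1+k)\le n^*_{\rm cvx}(\mathcal H,\epsilon)\le4\log_q(1+k).
$$

**Remark 8.** The upper bounds cover the linear predictors $\ell(\langle w,x\rangle,y)$ of [9]. The lower bounds use general losses, as in [20, 17], and are of linear form when $d=1$. This generality is needed in infinite dimension. If $\|x\|\le1$ and $\mathcal H$ is a ball, strong convexity for linear predictors forces $d\le\kappa$, as one sees by taking the trace of the Hessian.

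## 5 Analysis

The main step toward Theorem 4 is that the stages which share one chunk do locate $w_*$.

**Theorem 9.** Let $\Delta>0$.

(a) On an admissible problem, Algorithm 1 satisfies
$$\Pr[\|u_m-w_*\|>\Delta]\le900\Big(q^{-n}N(w_*,\Delta)+\frac{\epsilon_{\rm opt}}{\alpha\Delta^2}\Big).$$

(b) On a convex problem, Algorithm 2 satisfies
$$\Pr[\|u_m-w_*\|>\Delta]\le C_0\Big(q^{-n}K(w_*,\Delta)+\frac{\epsilon_{\rm opt}}{\alpha\Delta^2}\Big).$$

The last stage is handled by the following lemma, proved in Appendix A.

**Lemma 2.** With the parameters of Theorem 4, if $w_1\in\mathcal H$ and $\|w_1-w_*\|\le\Delta$, then steps 3 and 4 give $\mathcal L(\widehat w)\le\epsilon_{\rm opt}+c\epsilon$ with probability at least $1-\delta/2$.

We first derive Theorem 4 and Corollary 6, and then prove Theorems 9 and 5.

*Proof of Theorem 4.* Since $\Delta^2\ge\epsilon/\alpha$, we have $N(w_*,\Delta)\le N_\epsilon(w_*)$, and likewise for $K$. Each of the two terms in Theorem 9 therefore contributes at most $\delta/4$. Apply Lemma 2 conditionally on $u_m$. The count of examples follows from $1/\ln q\le\kappa$ and $\Delta^2/A=52C_0/(c\delta)$. ∎

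*Proof of Corollary 6.* The upper bounds are Theorem 4 with $c=1$. For the lower bound on $n^*$ we may assume $N\ge144$, since otherwise $\log_qN=O(\kappa)$.

Apply Theorem 5 with $n=\max\{n^*,1\}$ and accuracy $2\epsilon$. Using $N_{2\epsilon}\ge N_\epsilon/2$ and taking the supremum over $a\in\Theta$ gives
$$
q^n\ \ge\ \frac{N}{288\,\ln\frac1{1-\delta}\ \ln(60+240n/(\kappa-1))}.
$$
The upper bound gives $n=O(\kappa\ln N)$, so $n/(\kappa-1)=O(q\ln N)$. The last logarithm in the denominator is thus $O(q\ln\ln N)$. Taking $\log_q$ proves the claim. The convex case is the same without this logarithm. ∎

### 5.1 Proof of Theorem 9

Write $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$ for the squared Hellinger distance, and let $\mu_{\Delta,u}$ be the law of $S_\Delta(u)$. The next lemma gives the properties asked for in Section 3. It is proved in Appendix B.

**Lemma 3.** For fixed clipping levels, $S_\Delta$ is nonexpansive and $\|S_\Delta(u)-u\|^2\le\Delta^2K(u,\Delta)$. Moreover,
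$$H(\mu_{\Delta,u},\mu_{\Delta,u'})\le\pi\|u-u'\|/\Delta.$$

We also need a change of measure in which every expectation is taken under the reference law. It is a variant of Jayram's chain rule [7], and Appendix C gives a direct proof.

**Lemma 4.** Let $P$ and $Q$ be laws of a sequence $(\xi_1,\dots,\xi_m)$ in a Polish space. Let $P_k$ and $Q_k$ be the conditional laws of $\xi_k$ given the past, and put $h=\sum_k\mathbb E_QH^2(P_k,Q_k)$. Then every event $B$ satisfies $P(B)\le4Q(B)+8h$.

*Proof of Theorem 9(a).* Condition on the sample, so that $\Phi$ is fixed. Put $\xi_0=0$ and $\xi_k=S_{\Delta_k}(u_{k-1})$, so that $u_k=\Phi(\xi_k)$. Let $P$ be the law of $(\xi_1,\dots,\xi_m)$. Let $Q$ be the law under which the $\xi_k$ are independent with $\xi_k\sim\mu_{\Delta_k,w_*}$. Define
$$
W=\sum_{k=0}^m\frac{\mathbb E_Q\|\Phi(\xi_k)-w_*\|^2}{\Delta_k^2},\qquad B=\{\|\Phi(\xi_m)-w_*\|>\Delta\}.
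$$
Markov's inequality gives $Q(B)\le W$. Since $P_k=\mu_{\Delta_k,\Phi(\xi_{k-1})}$ and $\Delta_{k-1}=2\Delta_k$, Lemma 3 gives $h\le4\pi^2W$. By Lemma 4,
$$P(B)\le(4+32\pi^2)W\le320W.\tag{3}$$

Now average over the sample. The law $Q$ does not depend on it, so (2) applies to every term of $W$. Under $Q$ we have $\|\xi_k-w_*\|^2\le\Delta_k^2K(w_*,\Delta_k)$. For $k\ge1$ this is Lemma 3, and for $k=0$ it holds because $\Delta_0\ge\|w_*\|$. Hence
$$
\mathbb EW\le q^{-n}\sum_{k=0}^mK(w_*,\Delta_k)+\frac{8\epsilon_{\rm opt}}{3\alpha\Delta^2}.
$$
For $y\ge0$,
$$\ln\frac{1+y}{1+y/4}\ge\frac{3y/4}{1+y}\ge\frac38\min\{1,y\}.$$
Take $y=w_{*,i}^2/\Delta_k^2$ and sum. The sum over $k$ telescopes, giving $\sum_kK(w_*,\Delta_k)\le\frac83N(w_*,\Delta)$. Substituting into (3) completes the proof. ∎

*Proof of Theorem 9(b).* For a convex $\beta$-smooth function, a gradient step of size $1/\beta$ is nonexpansive. Hence so are $\Phi$ and $\Psi$.

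Let $\zeta^2=\mathbb E_V\|\Phi(S_\Delta(w_*))-w_*\|^2$, which is a function of the sample. By (2), Lemma 3 and Markov's inequality, $\Pr[\zeta>\Delta/100]$ is at most the claimed bound. Assume from now on that $\zeta\le\Delta/100$.

Put $\phi=\Phi-w_*$ and let $\|u-w_*\|\le\Delta/10$. By nonexpansiveness, the $L^2(\mu_{\Delta,u})$ norm of $\phi$ is at most $\zeta+\Delta/10$. The Cauchy–Schwarz inequality gives, for any two laws,
$$\Big\|\int\phi\,d(P-Q)\Big\|\le H(P,Q)\big(\|\phi\|_{L^2(P)}+\|\phi\|_{L^2(Q)}\big).$$
Applying this to $\mu_{\Delta,u}$ and $\mu_{\Delta,w_*}$, we obtain
$$
\|\Psi(u)-w_*\|\le\zeta+\frac\pi{10}\Big(2\zeta+\frac\Delta{10}\Big)\le\frac\Delta{20}.
$$
So $\Psi$ maps the ball of radius $\Delta/10$ around $w_*$ into itself. If $u$ is outside this ball and $u'$ is its projection onto the ball, then
$$\|\Psi(u)-w_*\|\le\|u-u'\|+\Delta/20=\|u-w_*\|-\Delta/20.$$
The iterates therefore enter the ball within $\lceil20R/\Delta\rceil$ steps and remain in it. ∎

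### 5.2 Proof of Theorem 5

We let each example reveal each digit of $w_*$ with probability about $1/\kappa$, so that the learner faces a coupon collector's problem. The difficulty is that the loss attached to one digit must vanish whatever the other digits are. It therefore has many separated zeros and is far from convex. Yet the risk must be strongly convex, with almost no curvature wasted. The following construction, given in Appendix D, achieves both.

**Lemma 5.** Let $b>0$, $J\ge1$ and $\lambda\in(0,1)$. Put $\rho=\lambda/60$ and $\gamma_k=b\rho^{k-1}/2$, and for $s\in\{\pm1\}^J$ put $t_s=\sum_ks_k\gamma_k$. There are non-negative functions $g_{k,\sigma}$ on $\mathbb R$ with Lipschitz derivatives, for $k\le J$ and $\sigma=\pm1$, such that for every $s$:

(a) $g_{k,s_k}(t_s)=0$ for all $k$;

(b) almost everywhere, $\sum_k|g_{k,s_k}''|\le1+\lambda$ and $\sum_kg_{k,s_k}''\ge1-\lambda$.

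If $J=1$, then $g_{1,\sigma}(t)=(t-\sigma\gamma_1)^2/2$.

Since $\rho\le1/60$, we have $|t_s|\le b$, and $|t_s-t_{s'}|\ge\gamma_J$ whenever $s\ne s'$.

*Parameters.* Let $r=\sqrt{\epsilon/\alpha}$, and define $\lambda$ and $p$ by
$$
\frac\lambda{1-\lambda}=\frac{\kappa-1}{4n},\qquad p=\frac{1+\lambda}{(1-\lambda)\kappa}.
$$
Then $1/\rho=60+240n/(\kappa-1)$ and $1-p=q^{-1}(1-\frac1{2n})$. In particular $(1-p)^n\ge q^{-n}/2$.

*Counting digits.* Make each coordinate with $|a_i|\ge6r$ a block of its own. Group the others greedily into blocks on which $a$ has squared norm in $[36r^2,72r^2)$. This leaves a remainder of squared norm at most $36r^2$, and there are finitely many blocks.

Write the restriction of $a$ to block $j$ as $b_je_j$, with $\|e_j\|=1$. Let $J_j\ge1$ be the largest integer with $b_j\rho^{J_j-1}\ge6r$, and let $D=\sum_jJ_j$.

A single large coordinate contributes at most $\ln(37\rho^{-2J_j})\le3J_j\ln(1/\rho)$ to $N_\epsilon(a)$. A grouped block contributes at most $72\le18\ln(1/\rho)$. Thus
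$$N_\epsilon(a)\le36+18D\ln(1/\rho).\tag{4}$$
For the convex statement take every $J_j=1$ instead. Then
$$K_\epsilon(a)\le36+72D.\tag{5}$$

*The problems.* Apply Lemma 5 with $(b_j,J_j)$ to obtain functions $g^j_{k,\sigma}$ and points $t^j_s$, and set $g^j_{k,0}=0$. For $z\in\{-1,0,1\}^D$ define
$$
\ell(w,z)=\frac\beta{1+\lambda}\sum_j\sum_{k\le J_j}g^j_{k,z_{jk}}(\langle w,e_j\rangle)+\frac\alpha2\|w^\perp\|^2,
$$
where $w^\perp$ is the component of $w$ orthogonal to all the $e_j$. This loss is non-negative. It is $\beta$-smooth by Lemma 5(b), because the $e_j$ are orthonormal. If all $J_j=1$, it is a convex quadratic.

For $s\in\{\pm1\}^D$, let $\mathcal D_s$ set each $z_{jk}$ independently to $s_{jk}$ with probability $p$, and to $0$ otherwise. The resulting risk $\mathcal L_s$ is separable. Its second derivative along each $e_j$ is at least $p\beta(1-\lambda)/(1+\lambda)=\alpha$, so it is $\alpha$-strongly convex. By Lemma 5(a), it vanishes at $w_s=\sum_jt^j_{s_j}e_j$, which lies in the box.

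*The probability of success.* If $\mathcal L_s(\widehat w)\le\epsilon$, then $\|\widehat w-w_s\|\le\sqrt2\,r$. The points $w_s$ are $3r$-separated by the choice of the $J_j$. So a given output succeeds for at most one $s$.

Draw $s$ uniformly, and let $U$ be the number of signs that none of the $n$ examples reveals. Then $U$ is binomial with parameters $D$ and $(1-p)^n$. Given the sample and the learner's randomness, the hidden signs are uniform. The probability of success is therefore at most
$$
\mathbb E\,2^{-U}=\big(1-\tfrac12(1-p)^n\big)^D\le\exp(-Dq^{-n}/4).
$$
Some fixed $s$ satisfies the same bound. Substituting (4) or (5) proves the theorem. ∎

## 6 Conclusions

The equal-sized stages of learning with a target risk can share their examples. Once they do, the sample complexity is the logarithm, to base $\kappa/(\kappa-1)$, of the number of digits to be learned. Convexity of the individual losses makes all the digits of a coordinate count as one.

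Two questions remain. For non-convex losses our bounds differ by the lower-order term $\log_q\ln\ln N$, and we do not know whether it is necessary. For convex classes that are not solid, Corollary 7 leaves the leading constant undetermined.

## Appendix A. Proof of Lemma 2

Let $\eta=\theta/\beta$, and define
$$D_t=\|w_t-w_*\|^2,\qquad G_t=\mathcal L(w_t)-\epsilon_{\rm opt},\qquad X_t=D_t+A,\qquad Y_t=\frac{\alpha D_t+G_t}{X_t}\ge0.$$
Since $\theta\le1/2$ and $2\theta\epsilon=\alpha A/8$, inequality (1) gives
$$
\mathbb E[X_{t+1}\mid w_1,\dots,w_t]\le X_t\,(1-\eta Y_t+\eta\alpha/8).
$$
Hence $X_t\exp(\eta\sum_{i<t}(Y_i-\alpha/8))$ is a non-negative supermartingale. By Markov's inequality and $X_{T+1}\ge A$, with probability at least $1-\delta/2$,
$$
\sum_{t\le T}Y_t<\frac{\alpha T}8+\frac1\eta\ln\frac{2(\Delta^2+A)}{A\delta}\le\frac{\alpha T}4.
$$

Suppose this holds. If $D_t>A$ then $Y_t>\alpha/2$, so more than half of the iterates have $D_t\le A$. Any of these is a valid choice of $j$ in step 4.

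Conversely, the set $I$ of any valid $j$ contains one of them. So $\|w_j-w_*\|\le3\sqrt A$, and $X_t\le26A$ for all $t\in I$. By convexity of $\mathcal L$,
$$
\mathcal L(\widehat w)-\epsilon_{\rm opt}\le\frac1{|I|}\sum_{t\in I}X_tY_t\le\frac2T\cdot26A\cdot\frac{\alpha T}4=c\epsilon.\qquad∎
$$

## Appendix B. Proof of Lemma 3

The map $x\mapsto x-\mathrm{clip}(\gamma,x)$ is 1-Lipschitz and moves $x$ by $\min\{\gamma,|x|\}$. This gives the first two claims.

For the third, let $f(y)=y-\mathrm{clip}(\Delta/2,y)$. The variable $f(x+\Delta(V-\frac12))$ equals $(x-\Delta(1-V))_+$ if $x\ge0$, and $-(|x|-\Delta V)_+$ if $x\le0$. Since $V$ and $1-V$ have the same law, this variable is distributed as $x-\mathrm{clip}(\Delta V,x)$.

Applying the fixed map $f$ cannot increase the Hellinger distance, so it suffices to compare translates of $V$. The square root of its density is $\psi(v)=\sqrt2\sin(\pi v)\mathbf 1_{[0,1]}(v)$. This function is absolutely continuous on $\mathbb R$, with $\|\psi'\|_2=\pi$. Hence $\|\psi(\cdot-y)-\psi\|_2\le\pi|y|$, and the laws of coordinate $i$ are at distance $H_i\le\pi|u_i-u_i'|/\Delta$.

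Finally, $1-H^2/2=\prod_i(1-H_i^2/2)$ for finite or countable products. So $H^2\le\sum_iH_i^2$. ∎

## Appendix C. Proof of Lemma 4

All expectations are under $Q$. Let $f_k$ be the density with respect to $Q_k$ of the absolutely continuous part of $P_k$, evaluated at $\xi_k$. Put $H_k=H(P_k,Q_k)$, $Z_0=1$ and $Z_k=\prod_{j\le k}\sqrt{f_j}$. Given the past, $f_k$ has mean at most $1$ and $\sqrt{f_k}$ has mean $1-H_k^2/2$.

Let $\tau$ be the first $k$ with $Z_k>2$, or $m$ if there is none, and put $Z=Z_\tau$. Optional stopping gives $\mathbb EZ^2\le1$. Also,
$$
1-\mathbb EZ=\sum_k\mathbb E\big[\mathbf 1_{\tau\ge k}\,Z_{k-1}H_k^2/2\big]\le h.
$$
Together these give $\mathbb E(Z-1)^2\le2h$.

For all $x\ge0$ we have $x^2\mathbf 1_{x\le2}\ge1+2(x-1)-3(x-1)^2$. Hence $\mathbb E[Z^2\mathbf 1_{Z\le2}]\ge1-8h$. On the event $\{Z\le2\}$ we have $Z=Z_m$, so
$$
P(B^c)\ge\mathbb E[Z_m^2\mathbf 1_{B^c}]\ge\mathbb E[Z^2\mathbf 1_{Z\le2}]-4Q(B)\ge1-8h-4Q(B).\qquad∎
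$$

## Appendix D. Proof of Lemma 5

For a sign word $v$ of length at most $J$, put $t_v=\sum_iv_i\gamma_i$. Call a word of length $k-1$, with $1\le k\le J$, a *node of level $k$*. Let $I_v=\mathbb R$ for the root, and $I_v=[t_v-2\gamma_k,t_v+2\gamma_k]$ at levels $k\ge2$. If $k<J$, the intervals of the two children of $v$ are disjoint subsets of $I_v$.

Let $E_v$ be $I_v$ with these two intervals removed. At level $J$ let $E_v=I_v$. The sets $E_v$ partition $\mathbb R$.

*The function on $I_v$.* For a node $v$ of level $k$ and $\sigma=\pm1$, define $h_{v,\sigma}$ on $I_v$ by
$$h_{v,\sigma}''=\mathbf 1_{E_v},\qquad h_{v,\sigma}(t_{v\sigma})=h_{v,\sigma}'(t_{v\sigma})=0.$$
It is convex and non-negative there. If $k<J$, it vanishes on all of $I_{v\sigma}$.

*The tails.* Let $k\ge2$. At either endpoint of $I_v$, the value $y_0$ lies in $[0,\frac92\gamma_k^2]$ and the outward slope $y_1$ lies in $[0,3\gamma_k]$. Put $L=\gamma_{k-1}/2$ and $\chi(y)=1-3y^2+2y^3$. At distance $x\le L$ beyond the endpoint, give $h_{v,\sigma}$ the value
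$$(y_0+y_1x)\,\chi(x/L),$$
and set it to zero farther out. The extension is non-negative and continuously differentiable. Since $|\chi'|\le3/2$ and $|\chi''|\le6$ on $[0,1]$, on these two tails
$$
|h_{v,\sigma}''|\le\frac{9y_1}L+\frac{6y_0}{L^2}\le54\rho+108\rho^2\le\lambda.
$$

*The supports.* Let $v'$ be the parent of $v$. Since $2\gamma_k+L<\gamma_{k-1}$, the interval $I_v$ and its tails lie in $(t_v-\gamma_{k-1},t_v+\gamma_{k-1})$. This is one of the two open halves of $[t_{v'}-2\gamma_{k-1},t_{v'}+2\gamma_{k-1}]$, and the sibling of $v$ occupies the other half.

It follows that distinct nodes of one level have disjoint supports, and that the tails of $v$ lie in $E_{v'}$. Since the sets $E_{v'}$ are disjoint, the tails of any two distinct nodes are disjoint too.

*Conclusion.* Define $g_{k,\sigma}=\sum_vh_{v,\sigma}$, with the sum over the nodes of level $k$.

For (a), the point $t_s$ lies in $I_v$ for every proper prefix $v$ of $s$. So the only term of $g_{k,s_k}(t_s)$ that could be nonzero is the one with $v=(s_1,\dots,s_{k-1})$. It vanishes, because $t_s\in I_{vs_k}$ if $k<J$, and $t_s=t_{vs_k}$ if $k=J$.

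For (b), almost every point lies in exactly one set $E_v$, which contributes $1$. It lies in at most one tail, which contributes at most $\lambda$ in absolute value. All other second derivatives vanish there. ∎

## Appendix E. Proof of Corollary 7 and the Examples

*Proof of Corollary 7.* Let $r=\sqrt{\epsilon/\alpha}$ and $\Lambda'=\mathrm{diam}(\mathcal H)^2/r^2$. Admissibility does not depend on the origin or the orthonormal basis, and $R$ does not enter the sample size. So we may choose coordinates freely.

For the upper bounds, take an affine subspace $F$ of dimension at most $k$ that is within distance $2(k+1)^2r$ of every point of $\mathcal H$. Place the origin at the projection onto $F$ of a point of $\mathcal H$, and let the first basis vectors span $F$. Then, on $\mathcal H$,
$$K_\epsilon\le k+4(k+1)^4,\qquad N_\epsilon\le k\ln(1+\Lambda')+4(k+1)^4,$$
and Theorem 4 applies.

For the lower bounds, first let $k\ge1$, so that $\omega_{k-1}>k^2r$. Choose a $k$-simplex in $\mathcal H$ whose volume exceeds half the supremum. Each of its heights is at least $k^2r/2$, since otherwise replacing one vertex would double the volume. Its inradius is then at least $k^2r/(2(k+1))\ge kr/4$.

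So $\mathcal H$ contains a $k$-dimensional cube of half-side $r/4$. In its own coordinates this cube is solid, with $\sup K_\epsilon=k/16$. Corollary 6 gives
$$n^*\ge n^*_{\rm cvx}\ge\log_q(1+k)-O(\kappa),$$
which also holds trivially for $k=0$.

The class also contains a segment of half-length $\mathrm{diam}(\mathcal H)/4$. Corollary 6 and $\ln\ln N\le\sqrt N$ give $n^*\ge\frac12\log_q\ln(e+\Lambda')-O(\kappa)$. Combine the two bounds using $\max\{x,y/2\}\ge(x+y)/3$. ∎

*The examples.* Put $x_i=w_i^2/r^2$.

- The first row follows from Jensen's inequality, with equality at equal coordinates.
- For $\ell_p$ balls, the upper bound follows from $\ln(1+x)\le(2/p)x^{p/2}$. For the lower bound take $\lfloor\Lambda^{p/2}\rfloor$ coordinates equal to $r$.
- For the ellipsoid let $m=\Lambda^{1/(2\nu+1)}$. Summing $\ln(1+x_i)\le2\nu\max\{0,\ln(m/i)\}+(i/m)^{2\nu}x_i$ gives $N_\epsilon\le(2\nu+1)m$. For the lower bound take the first $\lfloor m\rfloor$ coordinates equal to $r$.
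- The last row is a direct sum with $x_i=\Lambda e^{-2i}$.

In the two middle rows, the upper bound on $K_\epsilon$ follows from $K_\epsilon\le N_\epsilon/\ln2$.
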